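# Dimension-Free Lipschitz Continuity and Strong Monotonicity in Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

Let $L$ be a linear transformation of the real $n\times n$ matrices that commutes with transposition, and let $L^{(k)}$ act on symmetric $nk\times nk$ matrices by applying $L$ to every block. We prove that the semidefinite complementarity solution maps of the $L^{(k)}$ are Lipschitz continuous in the Frobenius norm, with a constant independent of $k$, if and only if $L$ is strongly monotone on $R^{n\times n}$. Neither solvability nor uniqueness is assumed. In the strongly monotone case, the best constants converge to the reciprocal of the modulus of monotonicity. Otherwise they tend to infinity, at least as fast as a power of $k$ if $L$ is not monotone. For $L(X)=AXA^T$, with $A$ positive definite of sector angle $\theta$, the solution map is Lipschitz continuous in every dimension. Its constants are bounded in $k$ exactly when $\theta<\pi/4$, and for $\theta>\pi/4$ they have order $k^{4\theta/\pi-1}$ up to a logarithmic factor.

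*Key words*: semidefinite linear complementarity problem (SDLCP); Lipschitz continuity; strong monotonicity; ampliation; GUS-property.

*MSC subject classification*: Primary: 90C33; secondary: 90C31, 15A60, 47A55

## 1. Introduction.

Let $\mathcal S^n$ denote the space of real symmetric matrices of order $n$. For a linear transformation $L$ of $\mathcal S^n$ and a matrix $Q\in\mathcal S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X\in \mathcal S^n$ with

$$X\succeq0,\qquad Y=L(X)+Q\succeq 0,\qquad XY=0.$$

Its solution set is denoted by $\phi_L(Q)$. The problem goes back to Kojima et al. [14], and the form used here to Gowda and Song [9].

Lipschitz continuity is well understood for the ordinary linear complementarity problem (LCP). By Mangasarian and Shiau [17] and Murthy et al. [19], the solution map is everywhere nonempty and Lipschitz continuous exactly for P-matrices. This class is much larger than the class of strongly monotone matrices.

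Balaji et al. [1] took up the question for the SDLCP. Strong monotonicity is again sufficient. They found that it is also necessary for Lyapunov transformations with the Q-property, and for $M_A(X)=AXA^T$ with $A$ symmetric. For general $A$, they proved that Lipschitz continuity of $\phi_{M_A}$ forces $A$ to be definite. Jeyaraman and Vetrivel [12] obtained results of this kind over symmetric cones. Pang et al. [22] gave criteria for strong regularity of a solution. Ma and Sun [16] proved that strong regularity is equivalent to the Aubin property over a class of sets that includes the semidefinite cone. By homogeneity, their theorem shows that an everywhere nonempty Lipschitzian $\phi_L$ is single-valued. All these results concern a fixed matrix size.

The two converses in [1] raise the question of how far strong monotonicity is from being necessary in general. We answer it for estimates that do not depend on the size. Transformations in applications are given by formulas

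$$L(X)=\sum_i (A_iXB_i^T+B_iXA_i^T),$$

which make sense in all dimensions; see Helton et al. [11] for this point of view. Replacing $A_i,B_i$ by $A_i\otimes I_k,B_i\otimes I_k$ gives a transformation $L^{(k)}$ of $\mathcal S^{nk}$. This changes no operator norm, spectrum, or numerical range of the coefficients, so a Lipschitz bound expressed through such quantities holds for all $k$ at once.

Let $\ell_k\in[0,\infty]$ be the best Lipschitz constant of $\phi_{L^{(k)}}$ in the Frobenius norm, and let $\mu$ be the modulus of monotonicity of $L$ on $R^{n\times n}$. Our main result, Theorem 2.3, states that

$$\lim_{k\to\infty}\ell_k=\begin{cases}1/\mu&\text{if }\mu>0,\\ \infty&\text{if }\mu\le0,\end{cases}$$

and that $\ell_k$ grows at least like a power of $k$ if $\mu<0$. Thus the classical estimate for strongly monotone problems is the best possible dimension-free estimate for every individual $L$. The LCP behaves differently, because every P-matrix keeps its Lipschitz constant under the same operation.

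The reason is a geometric property of the semidefinite cone. A difference $(H,K)$ of two complementary pairs satisfies $\langle H,K\rangle\le0$. We show that every pair of symmetric matrices satisfying this inequality becomes approximately such a difference after it is tensored with a suitable matrix (Theorem 2.2). This also determines all blockwise quadratic inequalities that hold for these differences in every dimension (Theorem 2.4). Over the nonnegative orthant there are many more such inequalities; see Noori et al. [21].

In §3 we show that definiteness of $A$ is sufficient for Lipschitz continuity of $\phi_{M_A}$, which is the converse of the result in [1]. We also find the exact exponent of growth of the constants. In particular, strong monotonicity is not necessary in a fixed dimension, and no general lower bound can be faster than a power of $k$.

Several ideas come from other fields. In robust control, quadratic sufficient conditions are known to become necessary after ampliation or under time-varying perturbations; see Bercovici et al. [3] and Megretski and Treil [18]. Our tensor factors are modeled on the embezzling states of van Dam and Hayden [25]. Removing a spectrum by a rank-one perturbation, through a partial fraction expansion, is a technique of operator theory; see Baranov and Yakubovich [2]. Section 3 uses the interpolation method of Stein [24] and Toeplitz matrices with power singularities, as in Böttcher and Silbermann [6]. Nikolski [20] used related power weights to obtain dimension growth in the Kreiss matrix theorem.

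### 1.1. Notation and Preliminaries.

(i) We put $\langle F,G\rangle=\operatorname{tr}(FG^*)$. The Frobenius, trace, and operator norms of a matrix are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. For a transformation $L$, the norm $\|L\|$ is induced by the Frobenius norm.

(ii) $E_{ab}$ is a matrix unit, $X\otimes E_{ab}$ has $X$ as its $(a,b)$ block, and $J=E_{12}-E_{21}\in R^{2\times2}$.

(iii) A *weight* is a nonnegative diagonal matrix of trace one.

(iv) A pair $(X,Y)$ is *complementary* if $X\succeq0$, $Y\succeq0$, and $XY=0$. These are exactly the pairs $(Z_+,Z_-)$ of positive and negative parts of symmetric matrices $Z$.

(v) A real matrix $A$ is *positive definite* if $A+A^T\succ0$. For a complex matrix $B$, we write $\operatorname{Herm}B=(B+B^*)/2$.

**Definition 1.1.** A linear transformation $L$ of $\mathcal S^n$ has the *Q-property* if every $\phi_L(Q)$ is nonempty, and the *GUS-property* if every $\phi_L(Q)$ is a singleton. Let $\mathbf B$ be the closed Frobenius unit ball. We denote by $\ell(L)\in[0,\infty]$ the infimum of the constants $C$ such that

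$$\phi_L(Q)\subseteq\phi_L(Q')+C\|Q-Q'\|\mathbf B$$

whenever both solution sets are nonempty. As in [1], $\phi_L$ is *Lipschitzian* if $\ell(L)<\infty$.

**Definition 1.2.** Let $\mathcal D_n$ be the set of pairs $(X-X',Y-Y')$, where $(X,Y)$ and $(X',Y')$ are complementary pairs in $\mathcal S^n$. We denote by $\kappa(L)\in[0,\infty]$ the least $C$ such that

$$\|H\|\le C\|K-L(H)\|\qquad\text{for all }(H,K)\in\mathcal D_n.$$

A complementary pair $(X,Y)$ solves the problem with $Q=Y-L(X)$. Hence $\ell(L)\le\kappa(L)$, with equality if no problem SDLCP$(L,Q)$ has two solutions. Also,

$$\langle H,K\rangle=-\langle X,Y'\rangle-\langle X',Y\rangle\le0\qquad\text{on }\mathcal D_n.\tag{1}$$

**Definition 1.3.** Let $L:R^{n\times n}\to R^{n\times n}$ be linear, with $L(X^T)=L(X)^T$. Its *ampliations* are

$$L^{(k)}\Big(\sum_{a,b=1}^kX_{ab}\otimes E_{ab}\Big)=\sum_{a,b=1}^kL(X_{ab})\otimes E_{ab}.$$

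We write $\ell_k$ and $\kappa_k$ for the constants $\ell$ and $\kappa$ of the restriction of $L^{(k)}$ to $\mathcal S^{nk}$. The *modulus of monotonicity* is

$$\mu=\min\{\langle L(F),F\rangle:F\in R^{n\times n},\ \|F\|=1\}.$$

We call $L$ *monotone* if $\mu\ge0$ and *strongly monotone* if $\mu>0$. When necessary, $L$ is extended complex linearly.

Bordering matrices by zeros shows that $\kappa_k$ is nondecreasing. For $k\ge2$, the number $\mu$ is also the modulus of $L^{(k)}$ on $\mathcal S^{nk}$, as the matrices $F\otimes E_{12}+F^T\otimes E_{21}$ show. The ampliations depend on the action of $L$ on skew-symmetric matrices. A transformation given only on $\mathcal S^n$ can always be extended without changing its modulus, by letting it act on skew-symmetric matrices as a large multiple of the identity.

We use the following known results.

**Theorem 1.1 (Karamardian [13]).** *If $\phi_L(0)=\phi_L(I)=\{0\}$, then $L$ has the Q-property.*

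**Theorem 1.2 (Balaji et al. [1, Theorems 3.1, 3.3, and 3.4]).** *Let $\phi_L$ be Lipschitzian.*

(i) *If $\phi_L(I)=\{0\}$, then $\langle L(E_{11}),E_{11}\rangle>0$.*

(ii) *If $L(X)=AX+XA^T$ has the Q-property, then $A$ is positive definite.*

(iii) *If $L(X)=AXA^T$, then $A$ or $-A$ is positive definite.*

**Theorem 1.3 (Yakubovich's S-lemma; see Pólik and Terlaky [23]).** *Let $p$ and $q$ be real quadratic forms on a finite-dimensional space, with $p$ positive somewhere. If $q\ge0$ wherever $p\ge0$, then $q-\lambda p\ge0$ everywhere for some $\lambda\ge0$.*

## 2. Main results.

Throughout this section, $L$ is as in Definition 1.3. We start from the classical estimate; see Facchinei and Pang [7, Proposition 2.3.11].

**Theorem 2.1.** *If $\mu>0$, then $\ell_k\le\kappa_k\le1/\mu$ for all $k$.*

*Proof.* By (1), $\mu\|H\|^2\le\langle L^{(k)}(H)-K,H\rangle$ on $\mathcal D_{nk}$. □

The converse fails for the LCP.

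**Example 2.1.** The matrix

$$M=\begin{bmatrix}1&3\\0&1\end{bmatrix}$$

is a P-matrix and is not monotone. An LCP with matrix $M\otimes I_k$ splits into $k$ problems with matrix $M$. Its Euclidean Lipschitz constant is therefore finite and independent of $k$.

The converse for the SDLCP rests on four lemmas. The first allows us to work with $\kappa_k$ in place of $\ell_k$. It exploits the rotational symmetry that underlies Example 2.2 of [1].

**Lemma 2.1.** *Let $k\ge3$ and $\ell_k<\infty$. Then $\phi_{L^{(k)}}(I)=\{0\}$ and $L^{(k)}$ has the Q-property. Moreover, $\kappa_j\le\ell_k$ whenever $3\le j\le k/2$.*

*Proof.* Put $\phi=\phi_{L^{(k)}}$. The graph of $\phi$ is the image of $\mathcal S^{nk}$ under the semialgebraic map $Z\mapsto(Z_--L^{(k)}(Z_+),Z_+)$, so its dimension is at most $\dim\mathcal S^{nk}$. By semialgebraic triviality (Bochnak et al. [5, Theorem 9.3.2]), there is an integer $r$ such that $\phi(Q)$ has at most $r$ elements for a dense set of $Q$. If $Q$ is interior to the domain of $\phi$, the Lipschitz inclusion then covers $\phi(Q)$ by $r$ balls of arbitrarily small radius. Thus $\phi(Q)$ is finite for such $Q$, and in particular $\phi(I)$ is finite.

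The connected group $I_n\otimes SO(k)$ acts on $\phi(I)$ by conjugation, so it fixes every element. Because $k\geq3$, each element has the form $X\otimes I_k$ with $X\in\phi_L(I)$. Then $X\otimes vv^T\in\phi(I)$ for every unit vector $v$, and finiteness gives $X=0$. The cone $\phi(0)$ is now bounded, so it equals $\{0\}$. Theorem 1.1 gives the Q-property. Consequently, all the sets $\phi(Q)$ are finite.

Let $3\le j\le k/2$ and $Q\in\mathcal S^{nj}$. Every element of $\phi(Q\oplus0)$ is fixed by $I_n\otimes(I_j\oplus SO(k-j))$, and so has the form $X\oplus(X'\otimes I_{k-j})$. Here $0\oplus(X'\otimes I_{k-j})\in\phi(0)$, which gives $X'=0$. Hence

$$\phi(Q\oplus0)=\{X\oplus0:X\in\phi_{L^{(j)}}(Q)\},$$

and $\ell_j\le\ell_k$. Finally, let $X_1,X_2\in\phi_{L^{(j)}}(Q)$. For every rank-one orthogonal projection $P$ of $R^2$,

$$\big(X_1\otimes P+X_2\otimes(I_2-P)\big)\oplus0\in\phi\big((Q\otimes I_2)\oplus0\big).$$

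Finiteness forces $X_1=X_2$. Therefore $\kappa_j=\ell_j$. □

We next reduce the construction of elements of $\mathcal D_{nk}$ to a problem about eigenvalues. For a complex square matrix $T$, define

$$d_k(T)=\inf\|T\otimes\rho-Z\|_1,$$

where $\rho$ ranges over the weights of order $k$, and $Z$ over the complex matrices whose eigenvalues all lie in $(-\infty,0]$. The sequence $d_k(T)$ is nonincreasing.

For a weight $\rho$ of order $k$ and $F=F_1+iF_2$ with $F_1,F_2\in R^{n\times n}$, put

$$\widehat F=F_1\otimes\rho^{1/2}\otimes I_2+F_2\otimes\rho^{1/2}\otimes J,\qquad
\Psi_\rho(F)=\frac12\begin{bmatrix}0&\widehat F&0\\ \widehat F^{\,T}&0&0\\0&0&0\end{bmatrix}.$$

Then $\Psi_\rho$ is a real linear isometry into $\mathcal S^{6nk}$, and $L^{(6k)}\Psi_\rho=\Psi_\rho L$. For real $F$,

$$\Psi_\rho(F)=F\otimes V+F^T\otimes V^T,\qquad V=\tfrac12\rho^{1/2}\otimes I_2\otimes E_{12},\tag{2}$$

where $E_{12}$ has order three.

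**Lemma 2.2.** *Let $F,G$ be complex $n\times n$ matrices, and let $\varepsilon>0$ satisfy $d_k(FG^*)<\varepsilon^2$. Then there are a weight $\rho$ of order $k$ and a pair $(H,K)\in\mathcal D_{6nk}$ with*

$$\|H-\Psi_\rho(F)\|<\varepsilon,\qquad\|K-\Psi_\rho(G)\|<\varepsilon.$$

*Consequently,*

$$\kappa_{6k}\ge\frac{\|F\|-\varepsilon}{\|G-L(F)\|+(1+\|L\|)\varepsilon}.\tag{3}$$

*Proof.* Choose $\rho$ and $Z$ as in the definition of $d_k$, with $\|FG^*\otimes\rho-Z\|_1<\varepsilon^2$. The passage from $Z_1+iZ_2$ to its real form $Z_1\otimes I_2+Z_2\otimes J$ preserves products and adjoints and doubles the trace norm. Thus $\widehat F\widehat G^T$ is at trace distance less than $2\varepsilon^2$ from a real matrix with eigenvalues in $(-\infty,0]$. After triangularizing that matrix and slightly changing its diagonal, we may assume that its eigenvalues are distinct and negative. It then equals $-S\Lambda^2S^{-1}$, with $S$ real and $\Lambda$ positive diagonal.

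The singular value decomposition gives real square matrices $E,E'$ such that

$$\widehat F\widehat G^T+EE'^T=-S\Lambda^2S^{-1},\qquad\|E\|^2=\|E'\|^2<2\varepsilon^2.$$

Put $F'=[\widehat F\ \ E]$ and $G'=[\widehat G\ \ E']$, and define

$$U_\pm=\begin{bmatrix}S\Lambda\\ \pm F'^TS^{-T}\Lambda^{-1}\end{bmatrix},\qquad
V_\pm=\begin{bmatrix}S^{-T}\\ \pm G'^TS\end{bmatrix}.$$

With matching signs, $U_\pm^TV_\pm=\Lambda+\Lambda^{-1}S^{-1}F'G'^TS=0$. Hence the two pairs $(\frac14U_\pm U_\pm^T,\frac14V_\pm V_\pm^T)$ are complementary. Their difference is

$$H=\frac12\begin{bmatrix}0&F'\\F'^T&0\end{bmatrix},\qquad K=\frac12\begin{bmatrix}0&G'\\G'^T&0\end{bmatrix}.$$

We have $\|H-\Psi_\rho(F)\|=\|E\|/\sqrt2<\varepsilon$, and likewise for $K$. Inequality (3) follows from the definition of $\kappa_{6k}$. □

To estimate $d_k(T)$, we use a logarithmic potential. Let $T$ have eigenvalues $\lambda_i$ and trace $\tau$. Put

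$$u_T(z)=\sum_i\log|1-\lambda_iz|-\log|1-\tau z|,\qquad h_T(z)=\int_0^\infty u_T(z/t)\,dt.$$

The integral converges because $u_T(z)=O(|z|^2)$ near zero.

Let $\psi(w)=\operatorname{Re}(w\operatorname{Log}(-w))$, with the principal logarithm and $\psi(0)=0$. This function is continuous on the plane. Direct integration gives

$$\int_0^R\log|1-w/t|\,dt=\psi(w)-(1+\log R)\operatorname{Re}w+o(1)\qquad(R\to\infty),$$

and therefore

$$h_T(z)=\sum_i\psi(\lambda_iz)-\psi(\tau z).\tag{4}$$

In particular, $h_T$ is continuous. By its definition, it is positively homogeneous of degree one.

**Lemma 2.3.** *Let $\varepsilon>0$, and let $T_0,T_1,T_2,T_3$ be complex square matrices, where $T_0$ may be absent. Suppose that $\tau_j:=\operatorname{tr}T_j=\varepsilon e^{2\pi ij/3}$ for $j=1,2,3$. Then there are weights $\sigma_1,\sigma_2,\sigma_3$ such that*

$$T=T_0\oplus(T_1\otimes\sigma_1)\oplus(T_2\otimes\sigma_2)\oplus(T_3\otimes\sigma_3)$$

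*satisfies $h_T(z)>0$ for all $z\ne0$.*

*Proof.* We first claim that, for any complex $a,b$, there is a complex $\beta$ with

$$\psi(az)+\psi(bz)-\psi((a+b)z)\ge\operatorname{Re}(\beta z)\qquad\text{for all }z.\tag{5}$$

We may assume that $ab\ne0$. After interchanging $a$ and $b$ if necessary, choose arguments $\alpha_1\le\alpha_2\le\alpha_3$ of $a$, $a+b$, $b$ with $\alpha_3-\alpha_1\le\pi$. If $a+b=0$, any intermediate $\alpha_2$ will do. Write $-z=re^{i\varphi}$ with $\varphi+\alpha_2\in(-\pi,\pi]$.

If the three logarithms in (5) are evaluated with the arguments $\varphi+\alpha_j$, the terms containing $\log r+i\varphi$ cancel. What remains is $\operatorname{Re}(\beta z)$ with $\beta$ independent of $z$. Passing to principal values can produce only two corrections. If $\varphi+\alpha_1\in(-2\pi,-\pi]$, we add $2\pi r|a|\sin(\varphi+\alpha_1)$. If $\varphi+\alpha_3\in(\pi,2\pi]$, we add $-2\pi r|b|\sin(\varphi+\alpha_3)$. Both are nonnegative, which proves (5).

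By (4) and repeated use of (5), there is a complex $\beta$ with $\sum_{j=0}^3h_{T_j}(z)\ge\operatorname{Re}(\beta z)$. Write $\beta=\sum_{j=1}^3s_j\tau_j$ with $s_j\ge0$. Choose weights $\sigma_j$ with entropy $-\operatorname{tr}(\sigma_j\log\sigma_j)=s_j$. Since $\psi(sw)=s\psi(w)+s\log s\operatorname{Re}w$ for $s\geq0$, formula (4) gives

$$h_T(z)=\sum_{j=0}^3h_{T_j}(z)-\sum_{j=1}^3s_j\operatorname{Re}(\tau_jz)+\sum_{j=1}^3\psi(\tau_jz)\ge\int_0^\infty\log\Big|1-\frac{\varepsilon^3z^3}{t^3}\Big|\,dt.$$

The last integral equals $(2\pi/\sqrt3)\operatorname{Re}w$, where $w^3=-\varepsilon^3z^3$ and $|\arg w|\le\pi/3$. It is positive for $z\ne0$. □

**Lemma 2.4.** *Suppose that $\tau=\operatorname{tr}T\in(-\infty,0]$ and that $h_T(z)>0$ for $z\neq0$. Then $d_k(T)=O(k^{-\gamma})$ for some $\gamma>0$.*

*Proof.* A similarity changes $d_k(T)$ by a bounded factor. Adding a nilpotent direct summand does not increase $d_k(T)$ and does not change $h_T$. We may therefore assume that $T$ is invertible and upper triangular, with diagonal $\lambda_1,\dots,\lambda_n$.

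Let $k$ be large and put $R=\sqrt k$. Constants $c,C>0$ depend only on $T$ and may change from line to line.

*Step 1: a potential inequality.* Put $u=u_T$ and $\chi(s)=\max(s,1/s)$. Let

$$h_0=\min_{|\zeta|=1}h_T(\zeta)>0,\qquad B=\sup_{|\zeta|=1}\int_0^\infty|u(\zeta/s)|\,\chi(s)^{1/2}\,ds.$$

The number $B$ is finite, because $u$ vanishes to second order at zero, grows logarithmically, and has only logarithmic singularities. Define

$$\eta=\min\Big(\frac12,\frac{h_0}{4B}\Big),\qquad\omega(t)=\min(t,R/t)^\eta\quad(t>0).$$

Then $|\omega(st)/\omega(t)-1|\le\chi(s)^\eta-1\le2\eta\chi(s)^{1/2}$. The substitution $t=|z|s$ gives, for $z\neq0$,

$$\int_0^\infty u(z/t)\omega(t)\,dt\ge(h_0-2\eta B)|z|\omega(|z|)\ge\tfrac12h_0|z|\omega(|z|).$$

Outside $[1,R]$ we have $\omega\le1$. Estimating the two tails by means of $B$, we obtain

$$U(z):=\int_1^Ru(z/t)\omega(t)\,dt\ge\tfrac12h_0|z|\omega(|z|)-B|z|^{1/2}-B|z|^{3/2}R^{-1/2}.$$

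Fix $\delta\in(0,1/2]$ with $B\sqrt{2\delta}\le h_0/4$, and put $C_1=2\max(1,\max_i|\lambda_i|^{-1})$. Since $\omega\ge1$ on $[1,R]$, we have $U(z)\ge-C$ for $|z|\le2\delta R$. Also, $U(z)\ge-CR$ for $|z|\le C_1R$. Thus, if $q=\lceil aR\rceil$ for a sufficiently large constant $a$,

$$U(z)+q\log^+\frac{|z|}{\delta R}\ge-C\qquad(|z|\le C_1R).\tag{6}$$

*Step 2: discretization.* Let $p=\lfloor\int_1^R\omega\rfloor$, and define $t_1<\dots<t_p$ in $(1,R]$ by $\int_1^{t_j}\omega=j$. Since $\omega\le R^{1/4}$, we have $p\le R^{5/4}$ and $t_{j+1}-t_j\ge R^{-1/4}$. For a continuous function $f$, the sum $\sum_jf(t_j)$ differs from $\int_1^Rf\omega$ by at most $\sup|f|$ plus the total variation of $f$. In particular,

$$\sum_jt_j^{-1}\ge cR^{\eta/2},\qquad\sum_jt_j^{-2}\le C.\tag{7}$$

Let $x_1,\dots,x_N$ be the $np$ numbers $\lambda_i/t_j$ together with the $q$ roots of $x^q=(\delta R)^{-q}$. Put $y_j=\tau/t_j\le0$. Then $N=O(R^{5/4})$ and

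$$\sum_lx_l=\sum_jy_j,\qquad\sum_l|x_l|^2+\sum_jy_j^2\le C.\tag{8}$$

Write $\operatorname{lg}w=\log\max(|w|,R^{-3})$. For $|z|\le C_1R$, consider the functions

$$t\mapsto\operatorname{lg}(1-\lambda z/t)\quad(\lambda=\lambda_1,\dots,\lambda_n,\tau),\qquad\varphi\mapsto\operatorname{lg}\big(1-ze^{i\varphi}/(\delta R)\big)$$

on $[1,R]$ and $[0,2\pi]$, respectively. They are $O(\log R)$ and have at most three intervals of monotonicity. Their sums over our points therefore differ from the corresponding integrals by $O(\log R)$.

Replacing $\operatorname{lg}$ by $\log|\cdot|$ can only decrease these integrals. For $\lambda=\tau$, the decrease is at most

$$R^{1/4}\int_1^R\log^+\frac{R^{-2}}{|t-\tau z|}\,dt\le2.$$

Jensen's formula and (6) now give

$$\sum_l\operatorname{lg}(1-x_lz)-\sum_j\operatorname{lg}(1-y_jz)\ge-C\log R\qquad(|z|\le C_1R).\tag{9}$$

*Step 3: a rational function with controlled residues.* Choose successively $\xi_l\in\{x_l+sR^{-9}:s=0,\dots,N-1\}$ so that the $\xi_l$ are at mutual distance at least $R^{-10}$. This is possible because each earlier point excludes at most one candidate. We have $|\xi_l-x_l|\le R^{-7}$. Since $\operatorname{lg}$ has Lipschitz constant $R^3$, inequality (9) remains true with $\xi_l$ in place of $x_l$.

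Put $b=4\max(1,|\tau|,\max_i|\lambda_i|)$. For large $R$, we have $(C_1R)^{-1}\le|\xi_l|\le b/2$. Define

$$g(x)=\frac{\prod_{j=1}^p(1-y_j/x)}{\prod_{l=1}^N(1-\xi_l/x)}.$$

By (8) and the estimate $\log|1-w|=-\operatorname{Re}w+O(|w|^2)$ for $|w|\le1/2$, we have $|g|\le C$ on the circle $|x|=b$.

The $x_l$ fall into $n+1$ families, one for each index $i$ and one for the roots. Within a family, the ratio of two distinct points is at distance at least $cR^{-5/4}$ from one. Hence, for fixed $s$, at most $n+1$ indices $l$ satisfy $|1-\xi_l/\xi_s|<R^{-3}$. For $l\ne s$, this quantity is still at least $R^{-10}/b$. Applying (9) at $z=1/\xi_s$ shows that the residue of $g$ at $\xi_s$ has modulus at most $R^C$.

*Step 4: a rank-one correction.* Let $m\ge1$, and let $\xi_{N+1},\dots,\xi_{N+m}$ be the roots of $x^m=b^m$. Expand

$$\frac{x^mg(x)}{x^m-b^m}=\frac{x^{N+m-p}\prod_j(x-y_j)}{\prod_{l=1}^{N+m}(x-\xi_l)}=1+\sum_{l=1}^{N+m}\frac{r_l}{x-\xi_l}.\tag{10}$$

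By Step 3, $|r_l|\le R^C2^{-m}$ for $l\le N$, and $|r_l|\le C/m$ for $l>N$.

Let $M_0=(\bigoplus_jT/t_j)\oplus0$ have order $N+m$. Obtain $M$ from $M_0$ by replacing its diagonal entries by the corresponding $\xi_l$. Then

$$\|M-M_0\|_1\le NR^{-7}+q/(\delta R)+mb\le Cm.$$

The blocks of $M$ are triangular, of order at most $n$, with bounded entries and eigenvalue gaps at least $R^{-10}$. Back substitution gives $M=S\operatorname{diag}(\xi_l)S^{-1}$, where $S$ is block diagonal, $\|S^{\pm1}\|_\infty\le R^C$, and $S$ is the identity on the last $m$ coordinates.

Choose a complex vector $v$ with $v_l^2=r_l$, and put $Z=M-Svv^TS^{-1}$. The determinant formula for a rank-one perturbation and (10) give

$$\det(xI-Z)=x^{N+m-p}\prod_j(x-y_j).$$

Thus the eigenvalues of $Z$ lie in $(-\infty,0]$. Moreover,

$$\|Z-M\|_1=\|Sv\|\,\|S^{-T}v\|\le R^C2^{-m}+C.$$

With $m=\lceil C'\log R\rceil$ and $C'$ large, we get $\|Z-M_0\|_1\le C\log R$.

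Since $N+m\le k$ for large $k$, we may border $M_0$ and $Z$ by zeros up to order $nk$. Then $M_0/\sum_jt_j^{-1}=T\otimes\rho$ for a weight $\rho$ of order $k$. By (7), $d_k(T)\le CR^{-\eta/2}\log R$, so any $\gamma<\eta/4$ will do. □

We can now show that, after tensoring, (1) is the only restriction on approximate differences of complementary pairs.

**Theorem 2.2.** *Let $F,G\in R^{n\times n}$ and $\langle F,G\rangle\le0$. Then $d_k(FG^T)\to0$. If $F$ and $G$ are also symmetric, then for every $\varepsilon>0$ there are $k$, a matrix $W\in\mathcal S^k$ with $\|W\|=1$, and $(H,K)\in\mathcal D_{nk}$ such that*

$$\|H-F\otimes W\|<\varepsilon,\qquad\|K-G\otimes W\|<\varepsilon.$$

*Proof.* Apply Lemma 2.3 to $T_0=FG^T$ and the $1\times1$ matrices $T_j=\varepsilon e^{2\pi ij/3}$. The resulting matrix $T$ has trace $\langle F,G\rangle$, so $d_k(T)\to0$ by Lemma 2.4. For every weight $\rho$, the matrix $T\otimes\rho$ is permutation similar to $(T_0\otimes\rho)\oplus E$ with $\|E\|_1=3\varepsilon$. Replacing $E$ by zero and bordering $\rho$ by zeros gives $\lim_kd_k(T_0)\le3\varepsilon$. This proves the first assertion. The second follows from Lemma 2.2 and (2), with $W=V+V^T$. □

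Our main result follows.

**Theorem 2.3.** *Let $L$ be a linear transformation of $R^{n\times n}$ that commutes with transposition, and let $\mu$ be its modulus of monotonicity.*

(i) *If $\mu>0$, then $\ell_k\le1/\mu$ for all $k$, and $\ell_k\to1/\mu$.*

(ii) *If $\mu=0$, then $\ell_k\to\infty$.*

(iii) *If $\mu<0$, then there is $\gamma>0$ such that $\ell_k\ge k^\gamma$ for all large $k$.*

*The value $\ell_k=\infty$ is allowed in* (ii) *and* (iii). *In particular, the maps $\phi_{L^{(k)}}$ are Lipschitzian with a common constant if and only if $L$ is strongly monotone.*

*Proof.* By Lemma 2.1,

$$\kappa_{\lfloor k/2\rfloor}\le\ell_k\le\kappa_k\qquad(k\ge6).\tag{11}$$

Suppose that $\mu\ge0$. Choose a real $F$ with $\|F\|=1$ and $\langle L(F),F\rangle=\mu$, and put $G=L(F)-\mu F$. Then $\langle F,G\rangle=0$. By Theorem 2.2 and (3), for every $\varepsilon>0$,

$$\lim_k\kappa_k\ge\frac{1-\varepsilon}{\mu+(1+\|L\|)\varepsilon}.$$

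Together with (11) and Theorem 2.1, this proves (i) and (ii).

For $\mu<0$ we distinguish three cases.

First, suppose that $\langle L(F),F\rangle\le0$ for all real $F$. The same holds for $L^{(k)}$. Lemma 2.1 and Theorem 1.2(i) give $\ell_k=\infty$ for $k\ge3$.

Second, suppose that $L$ is self-adjoint. Take a real $F\neq0$ with $L(F)=\mu F$, and put $H=F\otimes E_{12}+F^T\otimes E_{21}$. The complementary pairs $(H_+,|\mu|H_-)$ and $(H_-,|\mu|H_+)$ have difference $(H,\mu H)=(H,L^{(2)}(H))$. Thus $\kappa_2=\infty$, and $\ell_k=\infty$ for $k\ge6$.

In the remaining case, consider the set of numbers $\operatorname{tr}(FL(F)^*)$, where $F$ is complex. It is a convex cone by the Toeplitz–Hausdorff theorem, and it is closed under conjugation. It contains a negative number, a positive number, and a nonreal number. Hence it is the whole complex plane.

Choose $F_1,F_2,F_3$ so that $T_j=F_jL(F_j)^*$ has trace $e^{2\pi ij/3}$. Take the weights $\sigma_j$ of Lemma 2.3, with $T_0$ absent, and let $r$ be the sum of their orders. Put

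$$F=\bigoplus_{j=1}^3F_j\otimes\sigma_j^{1/2},\qquad G=L^{(r)}(F).$$

Then $FG^*=\bigoplus_jT_j\otimes\sigma_j$ has trace zero and satisfies the hypotheses of Lemma 2.4. So $d_k(FG^*)<Ck^{-\gamma'}$ for some $C,\gamma'>0$. Applying (3) to $L^{(r)}$ gives $\kappa_{6rk}\ge ck^{\gamma'/2}$ for some $c>0$ and all large $k$. Since $\kappa_k$ is nondecreasing, (11) proves (iii). □

The theorem has a formulation for a single problem in infinite dimensions.

**Corollary 2.1.** *Let $L$ act blockwise on the self-adjoint Hilbert–Schmidt operators on $R^n\otimes\ell^2$. The complementarity problem over the positive operators has a unique solution for every $Q$, depending Lipschitz continuously on $Q$ in the Hilbert–Schmidt norm, if and only if $\mu>0$. The best constant is then $1/\mu$.*

*Proof.* Sufficiency, with the constant $1/\mu$, is the theorem of Lions and Stampacchia [15] on coercive variational inequalities. Conversely, complementary pairs of matrices become complementary pairs of operators when bordered by zeros. Every Lipschitz constant is therefore at least $\sup_k\kappa_k$, and Theorem 2.3 applies. □

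A Lipschitz estimate is one example of a quadratic inequality on $\mathcal D_{nk}$. The same method describes all blockwise inequalities of this kind. Let $q$ be a quadratic form on $R^{n\times n}\times R^{n\times n}$ with $q(F^T,G^T)=q(F,G)$. For $k\times k$ block matrices, put $q_k(H,K)=\sum_{a,b}q(H_{ab},K_{ab})$.

**Theorem 2.4.** *For such a form $q$, the following are equivalent:*

(i) *$q_k\ge0$ on $\mathcal D_{nk}$ for every $k$.*

(ii) *There is $\lambda\ge0$ such that $q(F,G)+\lambda\langle F,G\rangle\ge0$ for all $F,G\in R^{n\times n}$.*

*Proof.* If (ii) holds, summation over the blocks gives $q_k(H,K)\ge-\lambda\langle H,K\rangle$, and (1) gives (i).

Assume (i), and let $\langle F,G\rangle\le0$. The matrices $V$ and $V^T$ in (2) have disjoint supports, and $\|V\|^2=1/2$. Hence $q_{6k}(\Psi_\rho(F),\Psi_\rho(G))=q(F,G)$ for every weight $\rho$ of order $k$. The forms $q_k$ are bounded uniformly in $k$, so Theorem 2.2 and Lemma 2.2 give $q(F,G)\ge0$. Now apply Theorem 1.3 with $p=-\langle F,G\rangle$. □

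## 3. Some special linear transformations.

We turn to the three families considered in [1]; see also Gowda and Parthasarathy [8] and Gowda et al. [10]. Their defining formulas make sense on $R^{n\times n}$, and in each family the $k$th ampliation is obtained by replacing $A$ with $A\otimes I_k$.

### 3.1. Stein transformations.

For $A\in R^{n\times n}$, let $S_A(X)=X-AXA^T$. Let $w(A)$ be the largest eigenvalue of $(A\otimes A+A^T\otimes A^T)/2$.

**Theorem 3.1.** *The following are equivalent:*

(i) *The constants $\ell(S_{A\otimes I_k})$ are bounded.*

(ii) *$w(A)<1$.*

(iii) *$S_A$ is strongly monotone on $\mathcal S^n$.*

*When these conditions hold, $\ell(S_{A\otimes I_k})\to1/(1-w(A))$.*

*Proof.* We have $\mu=1-w(A)$. By Theorem 2.3, it suffices to show that $\mu$ is attained at a symmetric matrix. The self-adjoint map $F\mapsto(AFA^T+A^TFA)/2$ has the same eigenvalues on the real matrices as on the Hermitian matrices, and it preserves the Hermitian semidefinite cone. By the Perron–Frobenius theorem for cones, its largest eigenvalue has a positive semidefinite eigenvector. The entrywise real part of this matrix is a nonzero symmetric eigenvector. □

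### 3.2. Lyapunov transformations.

For $A\in R^{n\times n}$, let $L_A(X)=AX+XA^T$. From the third ampliation on, the Q-property in Theorem 1.2(ii) need not be assumed.

**Theorem 3.2.** *If $A$ is positive definite, then $\ell(L_{A\otimes I_k})\to1/\lambda_{\min}(A+A^T)$. Otherwise, $\ell(L_{A\otimes I_k})=\infty$ for all $k\ge3$.*

*Proof.* We have $\langle L_A(F),F\rangle\ge\lambda_{\min}(A+A^T)\|F\|^2$, with equality at $F=vv^T$ for a corresponding eigenvector $v$. Theorem 2.3 gives the first assertion. The second follows from Lemma 2.1 and Theorem 1.2(ii). □

### 3.3. Multiplicative transformations.

Let $M_A(X)=AXA^T$. This transformation has the GUS-property exactly when $A$ or $-A$ is positive definite; see Bhimasankaram et al. [4] and Gowda et al. [10]. Since $M_{-A}=M_A$, we take $A$ to be positive definite and write

$$A=P^{1/2}(I+\Sigma)P^{1/2},\qquad P\succ0,\quad\Sigma^T=-\Sigma.$$

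The *sector angle* of $A$ is $\theta=\arctan\|\Sigma\|_\infty\in[0,\pi/2)$. It is the least $\theta$ for which the numerical range of $A$ lies in the sector $|\arg z|\le\theta$.

We first prove two estimates that are linear in $n$. Interpolation will then lower the exponent.

**Lemma 3.1.** *Let $B,C$ be complex square matrices of orders at most $n$, with operator norms at most one and Hermitian parts at least $\alpha I$, where $0<\alpha\le1$. Let $\Gamma,\Delta$ be positive diagonal matrices of the same respective orders. Then, for every $H$ of compatible size,*

$$\|H\|\le6n\alpha^{-3}\|BHC+\Gamma H\Delta\|.$$

*Proof.* For real $t$, put $\Phi(t)=(B+it\Gamma)^{-1}$, so that $\|\Phi(t)\|_\infty\le1/\alpha$. Let $\gamma_j$ be the diagonal entries of $\Gamma$. The identities $it\Phi\Gamma=I-\Phi B$ and $it\Gamma\Phi=I-B\Phi$ show that the $j$th column and the $j$th row of $\Phi(t)$ have norm at most $3/(\alpha(1+|t|\gamma_j))$. Since $\Phi(t)-\Phi(-t)=-2it\Phi(t)\Gamma\Phi(-t)$, we get

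$$\int_0^\infty\|\Phi(t)-\Phi(-t)\|_\infty\frac{dt}t\le\frac{18}{\alpha^2}\sum_j\int_0^\infty\frac{\gamma_j\,dt}{(1+t\gamma_j)^2}\le\frac{18n}{\alpha^2}.$$

Put $\Omega(t)=(\Delta-itC)^{-1}$. For $t\neq0$ this equals $(i/t)(C+i\Delta/t)^{-1}$. The same estimates, applied to $C$ and $\Delta$, give

$$\|\Omega(t)\|_\infty\le\frac1{\alpha|t|},\qquad\int_0^\infty\|\Omega(t)+\Omega(-t)\|_\infty\,dt\le\frac{18n}{\alpha^2}.$$

Let $E=BHC+\Gamma H\Delta=(B+it\Gamma)HC+\Gamma H(\Delta-itC)$. Then

$$\Phi(t)E\Omega(t)=H(\Delta C^{-1}-itI)^{-1}+(\Gamma^{-1}B+itI)^{-1}H.$$

The eigenvalues of $\Delta C^{-1}$ and $\Gamma^{-1}B$ have positive real parts. Thus the principal value integral of each resolvent over the real line is $\pi I$, and

$$2\pi H=\int_0^\infty\Big[\big(\Phi(t)-\Phi(-t)\big)E\Omega(t)+\Phi(-t)E\big(\Omega(t)+\Omega(-t)\big)\Big]dt.$$

The preceding bounds give $2\pi\|H\|\le36n\alpha^{-3}\|E\|$. □

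Fix unitary matrices $U,U'$ of order $n$, partitions of the rows and of the columns into two possibly empty groups, and positive diagonal matrices $\Gamma_i,\Delta_i$ of suitable orders. Consider all complex pairs $(H,K)$ for which the blocks of $U^*HU'$ and $U^*KU'$ satisfy

$$K_{11}=0,\quad H_{22}=0,\quad K_{12}=-\Gamma_1H_{12}\Delta_1,\quad K_{21}=-\Gamma_2H_{21}\Delta_2.\tag{12}$$

We call such a space of pairs *admissible*. It has dimension $n^2$, and $\langle H,K\rangle\le0$ on it.

**Lemma 3.2.** (i) *The elements of $\mathcal D_n$ that lie in some admissible space are dense in $\mathcal D_n$.*

(ii) *If $B,C$ are matrices of order $n$ as in Lemma 3.1, then on every admissible space*

$$\|H\|\le192\,n\alpha^{-8}\|BHC-K\|.$$

*Proof.* (i) The pairs $(H,K)=(Z_+-Z'_+,Z_--Z'_-)$ with $Z,Z'$ nonsingular are dense. Choose orthogonal $U,U'$ with $U^TZU=X\oplus(-Y)$ and $U'^TZ'U'=X'\oplus(-Y')$, where $X,Y,X',Y'$ are positive diagonal. With $O=U^TU'$,

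$$U^THU'=(X\oplus0)O-O(X'\oplus0),\qquad U^TKU'=(0\oplus Y)O-O(0\oplus Y').$$

Thus (12) holds, with $K_{12}=-X^{-1}H_{12}Y'$ and $K_{21}=-YH_{21}X'^{-1}$.

(ii) The hypotheses on $B$ and $C$ are unitarily invariant, so we may take $U=U'=I$. Block elimination, for the row and column partitions respectively, gives

$$B=B_l(B_1\oplus B_2)B_u,\qquad C=C_l(C_1\oplus C_2)C_u,$$

with unit lower and unit upper block triangular outer factors. These factors and their inverses have operator norm at most $2/\alpha$. The matrices $B_i,C_i$ are principal blocks or Schur complements. They have operator norm at most $2/\alpha$ and Hermitian part at least $\alpha I$.

Put $H'=B_uHC_l$ and $K'=B_l^{-1}KC_u^{-1}$. Since $H_{22}=0$ and $K_{11}=0$, these operations change only $H_{11}$ and $K_{22}$. So $(H',K')$ also satisfies (12). The matrix $E=B_l^{-1}(BHC-K)C_u^{-1}$ has blocks

$$E_{11}=B_1H'_{11}C_1,\quad E_{12}=B_1H'_{12}C_2+\Gamma_1H'_{12}\Delta_1,\quad E_{21}=B_2H'_{21}C_1+\Gamma_2H'_{21}\Delta_2.$$

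We have $\|H'_{11}\|\le\alpha^{-2}\|E_{11}\|$. For the other two blocks, apply Lemma 3.1 to the matrices $\alpha B_i/2$ and $\alpha C_j/2$, with parameter $\alpha^2/2$. This gives $\|H'\|\le12n\alpha^{-4}\|E\|$. The four triangular factors contribute at most $(2/\alpha)^4$. □

The next lemma supplies the lower bound.

**Lemma 3.3.** *Let $\pi/4<\theta<\pi/2$. There is $c_\theta>0$ such that, for every $N\ge2$, there are $A_N\in R^{N\times N}$ and $H,K\in\mathcal S^N$ with the following properties:*

(i) *The numerical range of $A_N$ lies in $\{z:|\arg z|\le\theta,\ \cos\theta\le\operatorname{Re}z\le1/\cos\theta\}$.*

(ii) *$HK$ is nilpotent.*

(iii) *$\|H\|\ge c_\theta N^{4\theta/\pi-1}\|A_NHA_N^T-K\|>0$.*

*Proof.* Put $\beta=\theta/\pi<1/2$ and $f(z)=((1+z)/(1-z))^\beta$. The function $f$ belongs to the Hardy space $H^2$ of the unit disc and has real Taylor coefficients. Let $B$ be the lower triangular Toeplitz matrix of multiplication by $f$ modulo $z^N$, with rows and columns indexed from $0$ to $N-1$. Define $A_N=BB^{-T}$.

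On the unit circle, $\bar f/f$ takes the two values $e^{\pm i\theta}$. The Toeplitz operator $\mathcal T$ on $H^2$ with this symbol is therefore $\cos\theta\,I$ plus a skew-adjoint operator of norm at most $\sin\theta$. Hence $\mathcal T^{-1}$ is normal, and its spectrum and numerical range lie in the convex set in (i).

Let $p$ be a polynomial of degree less than $N$, identified with its coefficient vector. Then $\mathcal T(fp)$ is the projection of $\bar fp$ onto $H^2$, which is the polynomial $B^Tp$. The first $N$ coefficients of $fp$ form the vector $Bp$. Thus $A_N$ is the leading $N\times N$ section of $\mathcal T^{-1}$, which proves (i).

Let $e=(1,1,\dots)^T$ and $e'=(1,-1,1,\dots)^T$ in $R^N$. Write $e'e'^T=E_0+E_1$, where $E_0$ is supported on $i+j<N$ and $E_1$ on $i+j\ge N$. Put

$$H=B^TE_0B,\qquad K=-BE_1B^T.$$

Because $B$ is lower triangular, $H$ is supported on $i+j<N$ and $K$ on $i+j\ge N$. So $HK$ is strictly upper triangular, which proves (ii).

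We have $A_NHA_N^T-K=(Be')(Be')^T$. The vector $v=B^{-1}e$ consists of the first $N$ coefficients of $g(z)=(1-z)^{\beta-1}(1+z)^{-\beta}$, and $Be'$ consists of those of $g(-z)$. Parseval's identity on the circle of radius $r=1-1/N$ gives

$$\|Be'\|^2=\|v\|^2\le C\int_{-\pi}^{\pi}|1-re^{it}|^{2\beta-2}|1+re^{it}|^{-2\beta}\,dt\le C_\theta N^{1-2\beta}.$$

On the other hand,

$$|v^THv|=|e^TE_0e|=\Big|\sum_{m=0}^{N-1}(-1)^m(m+1)\Big|\ge\frac N2.$$

Therefore $\|H\|/\|A_NHA_N^T-K\|\ge N/(2\|v\|^4)\ge c_\theta N^{4\beta-1}$. □

**Theorem 3.3.** *Let $A\in R^{n\times n}$ be positive definite with sector angle $\theta$. Put $\lambda=\lambda_{\min}((A+A^T)/2)$ and $\nu=4\theta/\pi-1$.*

(i) *If $\theta<\pi/4$, then $\ell(M_A)\le\lambda^{-2}(1-\tan^2\theta)^{-1}$.*

(ii) *If $\theta\ge\pi/4$, then $\ell(M_A)\le C_\theta\lambda^{-2}n^\nu(\log n)^{1+7\nu}$, where $C_\theta$ depends only on $\theta$.*

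(iii) *If $\theta=\pi/4$, then $\ell(M_{A\otimes I_k})\to\infty$. If $\theta>\pi/4$, then $\ell(M_{A\otimes I_k})\ge c_Ak^\nu$ for some $c_A>0$ and all large $k$.*

*In particular,*

$$\lim_{k\to\infty}\frac{\log\ell(M_{A\otimes I_k})}{\log k}=\max\Big(0,\frac{4\theta}\pi-1\Big).$$

*Proof.* (i) For real $F$ and $F'=P^{1/2}FP^{1/2}$,

$$\langle M_A(F),F\rangle=\|F'\|^2+\langle\Sigma F'\Sigma^T,F'\rangle.$$

The least eigenvalue of the symmetric matrix $\Sigma\otimes\Sigma$ is $-\tan^2\theta$. Hence $\mu$ has the sign of $1-\tan^2\theta$, and $\mu\ge\lambda^2(1-\tan^2\theta)$ when $\theta<\pi/4$. Theorem 2.1 gives (i). Theorem 2.3(ii) gives the first assertion of (iii).

(ii) For invertible $S$, the map $(H,K)\mapsto(SHS^T,S^{-T}KS^{-1})$ preserves $\mathcal D_n$. Consequently, $\kappa(M_{S^TOS})\le\|S^{-1}\|_\infty^4\,\kappa(M_O)$ for every $O$. Take

$$S=(I-\Sigma^2)^{1/4}P^{1/2},\qquad O=(I+\Sigma)(I-\Sigma^2)^{-1/2}.$$

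Then $A=S^TOS$ and $\|S^{-1}\|_\infty^4\le\lambda^{-2}$. The matrix $O$ is orthogonal, and $O=e^{i\Theta}$ with $\Theta$ Hermitian and $\|\Theta\|_\infty=\theta$. It remains to estimate $\kappa(M_O)$.

Fix an admissible space. For $w=s+it$ with $0\le s\theta<\pi/2$, define

$$\mathcal M_w(H)=e^{iw\Theta}He^{-iw\Theta},$$

so that $\mathcal M_1=M_O$. The matrices $e^{-\theta|t|}e^{\pm iw\Theta}$ satisfy the hypotheses of Lemma 3.2(ii) with $\alpha=e^{-2\theta|t|}\cos s\theta$. Multiplying $K$ by a positive number takes admissible spaces to admissible spaces. It follows that $(H,K)\mapsto\mathcal M_w(H)-K$ is injective on our space, and therefore bijective onto the complex $n\times n$ matrices.

Let $\mathcal J(w)$ be the $H$-component of the inverse. It is holomorphic in $w$, and

$$\|\mathcal J(w)\|\le192\,n\,e^{16\theta|t|}(\cos s\theta)^{-8}.\tag{13}$$

The transformation $\mathcal M_w$ is normal, with eigenvalues $e^{iw(\theta_j-\theta_l)}$, where the $\theta_j$ are the eigenvalues of $\Theta$. If $s\theta<\pi/4$, their real parts are at least $e^{-2\theta|t|}\cos2s\theta$. Since $\langle H,K\rangle\le0$, we then have

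$$\|\mathcal J(w)\|\le e^{2\theta|t|}/\cos2s\theta.\tag{14}$$

Put $\varepsilon=(\pi/2-\theta)/(2+\log n)$. By (13), the function $e^{(w-1)^2}\mathcal J(w)$ is bounded on the strip

$$\pi/4-\varepsilon\le\theta\operatorname{Re}w\le\pi/2-\varepsilon.$$

By (14) and (13), its norm is at most $C/\varepsilon$ on the left edge and at most $Cn/\varepsilon^8$ on the right edge. The point $w=1$ lies at the fraction $\vartheta=\nu+4\varepsilon/\pi$ of the way across. The three lines theorem gives

$$\|\mathcal J(1)\|\le Cn^\vartheta\varepsilon^{-1-7\vartheta}\le C_\theta n^\nu(\log n)^{1+7\nu}.$$

Here we used that $n\ge2$ and that $n^\varepsilon$ and $\varepsilon^{-\varepsilon}$ are bounded. The estimate is the same for all admissible spaces. By Lemma 3.2(i), it also bounds $\kappa(M_O)$.

(iii) Let $\theta>\pi/4$, and take $A_N,H,K$ from Lemma 3.3. We first express $A_N$ as a compression of $A\otimes I_N$, up to a well-conditioned congruence. Write

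$$A_N=P_N^{1/2}(I+\tan\theta\,\Sigma_N)P_N^{1/2},$$

where $\cos\theta\,I\preceq P_N\preceq I/\cos\theta$, and $\Sigma_N$ is skew-symmetric with $\|\Sigma_N\|_\infty\le1$. Write $(I+i\Sigma_N)^{1/2}=V_1+iV_2$ with $V_1,V_2$ real. Let $V=e_1\otimes V_1+e_2\otimes V_2$, where $e_1,e_2$ is the standard basis of $R^2$. Then $V^TV=I$ and $V^T(J\otimes I_N)V=\Sigma_N$.

An invariant plane of $\Sigma$ for the eigenvalues $\pm i\tan\theta$ gives $S_0\in R^{n\times2}$ with $S_0^TAS_0=I+\tan\theta\,J$. Hence $S=(S_0\otimes I_N)VP_N^{1/2}$ satisfies

$$S^T(A\otimes I_N)S=A_N.$$

The singular values of $S$ lie between two positive constants that depend only on $A$. Put $S^\dagger=(S^TS)^{-1}S^T$ and

$$F=SHS^T,\qquad G=M_{A\otimes I_N}(F)+(S^\dagger)^T(K-A_NHA_N^T)S^\dagger.$$

Then $S^TGS=K$. The matrix $FG^T$ has the same nonzero eigenvalues as $HS^TG^TS=HK$. So it is nilpotent, and $d_1(FG^T)=0$. Apply (3) to $M_{A\otimes I_N}$ and let $\varepsilon\to0$. With Lemma 3.3(iii), this gives

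$$\kappa(M_{A\otimes I_{6N}})\ge\frac{\|F\|}{\|G-M_{A\otimes I_N}(F)\|}\ge c_AN^\nu.$$

Now (11) and the monotonicity of $\kappa_k$ prove (iii). The last assertion follows because $A$ and $A\otimes I_k$ have the same $\theta$ and $\lambda$. □

Together with Theorem 1.2(iii), parts (i) and (ii) settle the question in a fixed dimension as well.

**Corollary 3.1.** *For $A\in R^{n\times n}$, the map $\phi_{M_A}$ is Lipschitzian if and only if $A$ or $-A$ is positive definite.*

Our last example shows that the constants can grow although the transformations themselves are perfectly conditioned.

**Example 3.1.** Let

$$A=\frac12\begin{bmatrix}1&-\sqrt3\\ \sqrt3&1\end{bmatrix},$$

so that $\theta=\pi/3$. For every $k$, the transformation $M_{A\otimes I_k}$ is an isometry of $\mathcal S^{2k}$ that maps the semidefinite cone onto itself. It has the GUS-property and a Lipschitzian solution map. Nevertheless, there are $c,C>0$ such that, for all large $k$,

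$$c\,k^{1/3}\le\ell(M_{A\otimes I_k})\le C\,k^{1/3}(\log k)^{10/3}.$$
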